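# When Does the Horse Race End? Bounded Rules in Algorithm Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first mover who faces an algorithm limited to $n$ thresholds can choose a strategy whose rational reply needs more. Cho and Libgober call the resulting escalation a horse race. We ask whether staying ahead pays, relative to the first mover's commitment value against a rational opponent. Under broad conditions, the gain is exactly zero from some finite $n$ onward. For a lemons monopoly we give an explicit $n$ that is independent of the distribution of quality, and sharp up to rounding when payoffs are linear in price. In semialgebraic games of any dimension, the race ends if giving information away is costly to the first mover. With scalar prices and two actions, this condition is also necessary once several markets may share one rule.

## 1. Introduction

How complex must a decision rule be before it is no longer worth fooling? Rubinstein (1993) showed that a seller can exploit a buyer who uses a single price threshold. She occasionally charges a decoy price, the buyer spends his threshold on avoiding it, and he then errs somewhere else. Cho and Libgober (2021) extend this construction to any number of thresholds. Their remedy is a boosting algorithm whose rules grow with the seller's strategy.

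That a seller *can* outrun a bounded class of rules does not mean that she wants to. This paper compares what she earns by doing so with her commitment value against a rational buyer. One might expect the difference to shrink as the class grows, while remaining positive. We show that it typically reaches zero.

The reason is that decoys are paid for one at a time. Suppose the seller wants to induce a mistake that costs the buyer $\varepsilon$. She must give each of his thresholds a competing use worth about $\varepsilon$. She thus gains an amount of order $\varepsilon$ and gives away information worth an amount of order $n\varepsilon$. If this gift costs her anything at the margin, then for large $n$ no choice of $\varepsilon$ is profitable.

Two difficulties stand between this intuition and a theorem. First, the seller is not limited to one small mistake. By finely interleaving good and bad offers, she can keep the buyer's regret bounded away from zero for every $n$. We show that only mistakes which a *bounded* number of additional thresholds could correct are of value to her. Second, when offers have several dimensions, one hyperplane can serve many purposes at once, so it is unclear that some part of a large rule must be cheap to give up. We prove a law of diminishing returns for hyperplanes that holds uniformly over all distributions.

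As a result, fitting one fixed class to the data can support rational play. The class need not reply well to every strategy, because the strategies that defeat it are unprofitable.

## 2. Environment

### 2.1. Stage Games

#### 2.1.1. Actions and Parameters

A state $\theta$ is drawn from a full-support prior $\pi$ on a set $\Theta$ of $m$ elements. The Sender commits to $\sigma:\Theta\to\Delta(\mathcal P)$, where $\mathcal P\subset\mathbb R^d$ is compact and convex with nonempty interior. We call $p\in\mathcal P$ a price, and we do not restrict the support of $\sigma$. The Receiver follows a Borel *rule* $h:\mathcal P\to A$, where $2\le|A|<\infty$.

The Sender's and Receiver's payoffs, $u(\theta,p,a)$ and $v(\theta,p,a)$, are Lipschitz in $p$. Their expectations are $U(\sigma,h)$ and $W(\sigma,h)$. A *rational reply* maximizes $W(\sigma,\cdot)$ over all rules. The game is *semialgebraic* if $\mathcal P$ and the graphs of the payoffs are finite Boolean combinations of polynomial inequalities.

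#### 2.1.2. Payoffs and the Rational Benchmark

For $x\in\mathbb R_+^\Theta$, write $|x|=\sum_\theta x(\theta)$ and $u(x,p,a)=\sum_\theta x(\theta)u(\theta,p,a)$, and likewise for $v$. A *message* $(x,p,a)$ offers price $p$ and recommends action $a$ on a mass $x$ of states. Its *margin* is
$$v(x,p,a)-\max_{b\ne a}v(x,p,b).$$
Its *regret* is the negative part of its margin, and it is *obedient* if its regret is zero.

A *plan* $\nu$ is a finite list of messages whose masses sum to $\pi$. Messages with the same price and recommendation are merged. We write $U(\nu)$ and $\operatorname{Reg}(\nu)$ for the total Sender payoff and total regret, and define
$$V^R=\max\{U(\nu):\text{every message of }\nu\text{ is obedient}\}.$$

Throughout, we assume that the Sender can strengthen incentives at proportional cost.

**Assumption 1.** There is $C\ge1$ with the following property. For every belief $q\in\Delta(\Theta)$, every $p$ and $a$, and every $\varepsilon\in[0,1/C]$, there are a belief $q'$ and a price $p'$ such that $(q',p',a)$ has margin at least $\varepsilon$ and
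$$\|q-q'\|_1+\|p-p'\|\le C\big(\varepsilon+\operatorname{regret}(q,p,a)\big).$$

By mixing beliefs, one sees that this holds if, at every price, each action is uniquely optimal at some belief. Under Assumption 1, $V^R$ is the supremum of the Sender's payoff against a rational Receiver who sees only the price, however he breaks ties (Appendix A).

#### 2.1.3. Running Example: Monopoly Market

Let $\mathcal P=[0,1]$, $\Theta\subset(0,1)$ and $A=\{-1,1\}$. The buyer receives $\theta-p$ if he buys ($a=1$) and zero otherwise. Each action's margin is affine in $(q,p)$ and positive somewhere, so Assumption 1 holds. The seller's payoff may depend on the price even when this buyer declines, for instance because she has other customers.

### 2.2. Algorithm Game

A *query* asks whether $f(p)\ge0$, where $f$ is a polynomial of degree at most $D$. Let $\mathcal H_n$ be the set of rules that are functions of the answers to $n$ queries. With $D=1$, queries are the single-threshold classifiers of Cho and Libgober. When $d=1$ we always take $D=1$. Then $\mathcal H_n$ consists of the *$n$-threshold rules*, which are constant on each part of a partition into at most $n+1$ intervals.

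Put
$$R_n=R_n(\sigma)=\sup_{h\in\mathcal H_n}W(\sigma,h),$$
and call $h\in\mathcal H_n$ a *best fit* if it attains $R_n$.

In the algorithm game, the Sender chooses $\sigma$ once. A designer simultaneously chooses a map from past observations $(\theta_s,p_s)$ to rules. Draws are IID, and the two players receive the long run average expected Sender and Receiver payoffs, respectively. We denote by $\tau_n$ an algorithm that maximizes the Receiver's empirical payoff over $\mathcal H_n$.

## 3. Algorithm Desiderata

### 3.1. Safety

**Definition 1.** The class $\mathcal H_n$ is *safe* if, for every $\sigma$ and every best fit $h$, we have $U(\sigma,h)\le V^R$, with strict inequality unless $h$ is a rational reply to $\sigma$. The horse race *ends* if $\mathcal H_n$ is safe for all sufficiently large $n$.

Finite samples yield only approximate best fits. We therefore also want a constant $C_0$ such that
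$$U(\sigma,h)\le V^R+C_0\big(R_n-W(\sigma,h)\big)\qquad\text{for all }\sigma\text{ and all }h\in\mathcal H_n.\tag{1}$$

### 3.2. The Cost of Talk

Let $x_{p,a}$ be the mass that a plan assigns to $(p,a)$. The *value of talk* is
$$T(\nu)=\sum_p\Big[\sum_a\max_b v(x_{p,a},p,b)-\max_b v\Big(\sum_a x_{p,a},p,b\Big)\Big]\ge0.$$
This is what a rational Receiver gains from seeing the recommendation as well as the price. Talk is the raw material for decoys, since two messages at one price can be spread over many alternating nearby prices.

**Definition 2.** *Talk is costly* if there are $\Lambda\ge c>0$ such that every plan satisfies
$$U(\nu)\le V^R+\Lambda\operatorname{Reg}(\nu)-c\,T(\nu).\tag{2}$$

Inequality (2) always holds with $c=0$ for some $\Lambda$ (Appendix A), so the substantive requirement is $c>0$. The condition concerns only the stage game and makes no reference to algorithms.

## 4. Statements of the Main Results

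We begin with the running example, where the end of the race can be located explicitly.

**Theorem 1.** *In the monopoly market, suppose there are $\ell>0$ and $L,M\ge0$ such that, for all $\theta$ and $a$:*

- *$u(\theta,p,a)$ is $L$-Lipschitz in $p$;*
- *$u(\theta,p,a)+Mp^2/2$ is convex in $p$;*
- *$u(\theta,p,1)-\ell p$ is nondecreasing in $p$.*

*If $\lfloor n/2\rfloor>(L+M)/\ell$, then $\mathcal H_n$ is safe and satisfies (1).*

The bound involves neither the prior nor the number of qualities, and the seller's costs may depend on quality arbitrarily. For payoffs linear in price, about $2L/\ell$ thresholds suffice. Section 5.1 shows that this many can be necessary.

Our second result allows any number of actions and any dimension.

**Theorem 2.** *In a semialgebraic game with costly talk, there are $D$ and $N$ such that $\mathcal H_n$ is safe and satisfies (1) for every $n\ge N$. If $d=1$, one can take $D=1$.*

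**Corollary 1.** *Let $n$ be as in Theorem 1 or 2. Against $\tau_n$, the Sender's expected stage payoff after $t$ observations is at most $V^R+O(\sqrt{\log t/t})$, uniformly over all $\sigma$.*

*If also $n\ge m-1$, then for every $\eta>0$ there is an $\eta$-equilibrium $(\sigma,\tau_n)$ in which replies are eventually rational almost surely. One can take $\eta=0$ if $V^R$ is attained by a finitely supported strategy with strict best replies.*

We turn to the converse. Call a semialgebraic game with $d=1$ and $A=\{-1,1\}$ a *market*. Two markets with disjoint price intervals are *combined* as follows. Each occurs with probability $1/2$, the Sender commits to a strategy in each, and a single $n$-threshold rule on the line serves both. The benchmark is the average of the two values $V^R$.

**Theorem 3.** *Talk is costly in a market if and only if the race ends whenever that market is combined with a market having costly talk. If talk is not costly, there is one such combination in which, for every large $n$, some strategy earns strictly more than the benchmark against every best fit.*

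With scalar prices, even an endless race has a vanishing prize.

**Proposition 1.** *In any semialgebraic game with $d=1$, the Sender earns at most $V^R+O(1/n)$ against best fits from $\mathcal H_n$.*

## 5. Applications

### 5.1. Wrapping up the Running Example

**Proposition 2.** *Let $0\le\ell\le L$. There is a monopoly market, linear in price and satisfying the three conditions of Theorem 1 with $M=0$, in which for every $n\ge1$ the seller can secure payoffs arbitrarily close to*
$$V^R+\frac1{48}\Big(\frac{L}{\lceil n/2\rceil}-\ell\Big)$$
*against every best fit from $\mathcal H_n$.*

Thus safety holds when $\lfloor n/2\rfloor>L/\ell$ and can fail when $\lceil n/2\rceil<L/\ell$. At $\ell=0<L$ the race is endless, and the order in Proposition 1 is attained.

*Proof.* Let the qualities $1/4,1/2,3/4$ be equally likely. Set $u(\theta,p,1)=\ell(p-\theta)$ and $u(1/4,p,-1)=L(1/4-p)$, and let the other payoffs from no sale be zero. An obedient purchase has $p$ at most the mean quality, and an obedient refusal has $p\ge1/4$. Hence $V^R=0$.

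Put $k=\lceil n/2\rceil$ and fix $0<\gamma<1/(16k)$. Quality $1/4$ charges $1/4-\gamma$. Take $n+1$ increasing prices very near $11/16$, and assign them alternately to qualities $1/2$ and $3/4$, beginning with $1/2$. Each of these qualities randomizes uniformly over its prices.

The rational reply needs $n+1$ thresholds. Erring at the lowest price saves one threshold and costs $\gamma/3$. Any other error costs at least $1/(48k)$, up to an arbitrarily small term. Every best fit therefore errs at the lowest price only. The seller earns approximately $L\gamma/3-\ell/48$. Now let $\gamma\uparrow1/(16k)$. ∎

### 5.2. Prices That Reveal the Recommendation

Costly talk can often be verified from the solution of the rational model.

**Proposition 3.** *Fix the price set and payoffs of a semialgebraic game. For all priors outside a Lebesgue-null set, the following holds: if no optimal obedient plan recommends two different actions at the same price, then talk is costly.*

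### 5.3. Two-Dimensional Contracts

The restriction $d=1$ in the last sentence of Theorem 2 cannot be dropped.

**Proposition 4.** *There is a game with $d=2$, polynomial payoffs and costly talk in which, with $D=1$, no $\mathcal H_n$ is safe.*

*Proof.* Let $\mathcal P=[-2,2]^2$ and $s(p)=\|p\|^2-1$. States $\theta=1,2$ have probabilities $3/5,2/5$. Acceptance pays $s(p)$ to the Receiver and $-\theta s(p)$ to the Sender. Rejection pays both zero. Radial moves verify Assumption 1. We have $V^R=0$, $U\le2\operatorname{Reg}$ and $T=0$, so talk is costly.

Let the contract be uniform on the circle $s=\delta$ in state 1, and on the circle $s=-\delta$ in state 2. Best fits exist by compactness, since lines carry no probability. If a rule accepts fractions $f_1,f_2$ of these circles, then
$$W=\frac{\delta(3f_1-2f_2)}5,\qquad U=W+\frac{6\delta(f_2-f_1)}5.$$
Any line meets an $O(\sqrt\delta)$ fraction of the radial segments joining the circles. So $|f_1-f_2|=O(n\sqrt\delta)$ on $\mathcal H_n$. A best fit does at least as well as always accepting, so $W\ge\delta/5$. Hence $U>0$ for small $\delta$. ∎

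## 6. Overview of the Proofs of the Main Results

### 6.1. Which Mistakes Pay (Theorems 1 and 2)

Duality attaches shadow prices to the obedience constraints. These depend on the game but not on $\sigma$, and their level sets can be described by boundedly many queries. This yields the following bound.

**Lemma 1.** *Suppose a semialgebraic game satisfies (2) with $\Lambda\ge c\ge0$. There are $D$ and $K$, with $D=1$ if $d=1$, such that for all $\sigma$, $n$ and $h\in\mathcal H_n$,*
$$U(\sigma,h)\le V^R+\Lambda\big(R_n-W(\sigma,h)\big)+(\Lambda-c)(R_{n+K}-R_n)-c\,(R_n-R_K).\tag{3}$$

The Sender gains in proportion to the value of the Receiver's *next* $K$ queries. She pays in proportion to the value of *all* his present queries beyond the first $K$. For Theorem 1 we construct the shadow prices explicitly.

### 6.2. Diminishing Returns (Theorem 2)

The second lemma shows that the payment eventually dominates.

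**Lemma 2.** *Fix $d$, $D$, $K$ and $\delta>0$. There is $N\ge K$ such that, for every distribution of states and prices, every bounded measurable $v$, and every $n\ge N$,*
$$R_{n+K}-R_n\le\delta\,(R_n-R_K).$$

The bound is relative rather than additive, which is why the race ends exactly. The proof replaces a large cluster of similar queries by a few queries that enclose it. Matoušek's partition theorem supplies clusters such that each price is affected by few of these replacements.

### 6.3. Turning Talk into Decoys (Theorem 3)

If talk is not costly, the Sender can produce two opposite strict recommendations at one price, at a cost that is negligible relative to their margins. She splits them into enough pieces to occupy the Receiver's thresholds. She then induces a mistake in the second market.

## 7. Conclusion

### 7.1. Literature

The decoy device is due to Rubinstein (1993). The algorithm game and the $n$-threshold extension are due to Cho and Libgober (2021), and our lower bounds adapt these constructions. The equilibrium results of Cho and Libgober rest on learning a rational reply to every admissible strategy, which leads them to assume finite supports or implementation noise. Under our hypotheses, Corollary 1 needs neither assumption and uses a fixed class. It does not promise rational replies to unprofitable strategies.

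Deng, Schneider and Sivan (2019) show that a learner without swap regret asymptotically holds an opponent to her Stackelberg value. Lin and Chen (2024) bound a principal's excess payoff by a multiple of the agent's swap regret in a model that includes persuasion. The case $c=0$ of (2) is an inequality of their type. Such bounds do not answer our question, because the regret of a best fit need not be small. Even small regret would give only an approximate conclusion.

Our benchmark is that of Kamenica and Gentzkow (2011) with payoff-relevant messages; see also Boleslavsky and Shadmehr (2023). Shadow prices on obedience constraints are a standard tool (for example, Kolotilin, 2018). What we add is the link between their complexity and the Receiver's capacity.

### 7.2. Discussion of Model Assumptions

**Ties.** Our theorems are consistent with the horse race construction of Cho and Libgober. There, the stake of the induced mistake tends to zero, so the seller approaches an outcome at which a rational buyer is indifferent. The benchmark $V^R$ already grants her such outcomes. In Rubinstein's original market the tie matters, because a second group of buyers must resolve it in the opposite way. We do not cover payoffs that depend on another group's inferences.

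**Knowledge of the environment.** In Theorem 2, $D$ and $N$ depend on the game, including the prior. Theorem 1 requires the designer to know only a bound on $(L+M)/\ell$.

**Aggregation.** Our rules may combine their queries arbitrarily. We do not establish Theorem 2 for weighted majority votes when $d\ge2$.

### 7.3. Final Remarks

A market in which talk is not costly may be harmless in isolation, as when $u=v$. Theorem 3 shows that it nonetheless supplies decoys for use elsewhere. A platform that shares one bounded rule across products therefore has reason to check the cost of talk in each of them.

## A. Preliminaries

A *bundle* at $p$ is a tuple $\mathbf x=(x_a)_{a\in A}$ of message masses at that price. Each of $U$, $\operatorname{Reg}$ and $T$ is a sum over bundles.

We use one elementary reduction repeatedly. Rescale the messages (or bundles) of a plan by nonnegative weights, keeping total mass $\pi$. This imposes $m$ linear constraints, so a linear objective is maximized with at most $m$ positive weights. Together with compactness, this shows that $V^R$ is attained.

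**Lemma 3.** *Let $\Phi$ be one of the following: $U$ on obedient plans; $U+cT$ on obedient plans, with $c\ge0$; or $U-\Lambda\operatorname{Reg}+cT$ on all plans, with $\Lambda\ge c\ge0$. If $\Phi\le V^R$ on its domain, there is $w\in\mathbb R^\Theta$ such that $w\cdot\pi\le V^R$ and every admissible bundle satisfies $\Phi(\mathbf x)\le w\cdot\sum_a x_a$.*

*Proof.* On a bundle,
$$T=\operatorname{Reg}+\sum_a v(x_a,p,a)-\max_b v\Big(\sum_a x_a,p,b\Big).\tag{4}$$
Since $\operatorname{Reg}$ is convex, in each case $\Phi$ is concave and positively homogeneous on a convex cone of bundles. Let $G(y)$ be the supremum of $\Phi$ over admissible lists of total mass $y\in\mathbb R_+^\Theta$. Then $G$ is finite, homogeneous and superadditive, hence concave. Take a supergradient $w$ at the interior point $\pi$. Homogeneity gives $w\cdot\pi=G(\pi)$ and $G(y)\le w\cdot y$ for all $y$. ∎

Suppose $u(x,p,a)\le w\cdot x$ for all obedient messages. Assumption 1 with $\varepsilon=0$, together with Lipschitz continuity, gives $\Lambda_0$ such that
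$$u(x,p,a)\le w\cdot x+\Lambda_0\operatorname{regret}(x,p,a)\qquad\text{for all messages.}\tag{5}$$
With the first case of Lemma 3, this proves (2) for $c=0$. Integrating over posteriors shows that no strategy earns more than $V^R$ against a rational reply.

**Lemma 4.** *There is $C_1$ with the following property. Let an obedient plan have at most $J$ messages, and let $0<\varepsilon\le1/(C_1J)$. Then some plan with at most $J+m$ messages, all of margin at least $\varepsilon$, pays the Sender at most $C_1J\varepsilon$ less. Each original message of margin $t\ge2\varepsilon$ keeps its price and recommendation, and has margin at least $t/2$.*

*Proof.* Apply Assumption 1 to an optimal action at each degenerate belief. This gives $m$ fixed messages $(q^j,p^j,a^j)$ with positive margins. Choose the $q^j$ so near the vertices of $\Delta(\Theta)$ that they form a basis in which $\pi$ has positive coordinates.

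Consider each message of the plan whose margin is below $2\varepsilon$. If $|x|<2C\varepsilon$, delete it. Otherwise, apply Assumption 1 to $x/|x|$ with parameter $2\varepsilon/|x|$, which raises the message's margin to at least $2\varepsilon$. The Sender's payoff changes by $O(J\varepsilon)$, and total mass becomes $\pi+e$ with $\|e\|_1\le2CJ\varepsilon$.

Multiply all masses by $1-\eta$, where $\eta=C'J\varepsilon$. The missing mass is $\eta\pi-(1-\eta)e$. For a large constant $C'$, its coordinates in the basis $(q^j)$ are $O(J\varepsilon)$ and are at least $\varepsilon$ divided by the least of the $m$ fixed margins. Add the fixed messages with these weights. Finally, choose $C_1$ large enough to bound the loss and to ensure $\eta\le1/2$. ∎

Apply Lemma 4 to an optimal plan, reduce to $m$ messages, and perturb their prices to be distinct. We obtain the following fact, which completes the identification of $V^R$ in Section 2.1.2.

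$(\ast)$ *Strategies with at most $m$ prices, each having a strict best reply, earn arbitrarily close to $V^R$ against a rational Receiver.*

## B. Proof of Theorem 1

### B.1. Step One: Shadow Prices

Take $w$ from the first case of Lemma 3. Omitting maxima over empty sets, define
$$\lambda_+(p)=\max\Big\{\ell,\ \max_{\theta<p}\frac{u(\theta,p,1)-w_\theta}{p-\theta}\Big\},\qquad
\lambda_-(p)=\max\Big\{0,\ \max_{\theta>p}\frac{u(\theta,p,-1)-w_\theta}{\theta-p}\Big\}.$$
We claim that for all $\theta$ and $p$,
$$u(\theta,p,1)\le w_\theta-\lambda_+(p)(\theta-p),\qquad u(\theta,p,-1)\le w_\theta+\lambda_-(p)(\theta-p).\tag{6}$$

Both actions are obedient at a belief with mean $p$. Hence $e_a(\theta):=w_\theta-u(\theta,\theta,a)\ge0$. Moreover, for $\theta'<p<\theta''$, the belief on $\{\theta',\theta''\}$ with mean $p$ gives
$$\frac{u(\theta',p,a)-w_{\theta'}}{p-\theta'}+\frac{u(\theta'',p,a)-w_{\theta''}}{\theta''-p}\le0.\tag{7}$$

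The first inequality of (6) is immediate for $\theta\le p$. For $\theta>p$, it follows from (7) if $\lambda_+(p)>\ell$, and otherwise from $u(\theta,p,1)\le u(\theta,\theta,1)-\ell(\theta-p)$. The second is immediate for $\theta\ge p$. For $\theta<p$, it follows from (7) if $\lambda_-(p)>0$, and otherwise from the obedience of refusing quality $\theta$ at price $p$.

Let $S_a(\theta,p)$ be the slope of the chord of $u(\theta,\cdot,a)$ between $\theta$ and $p$. Then $|S_a|\le L$, and by convexity $S_a+Mp/2$ is nondecreasing in $p$. The ratios defining $\lambda_+$ and $\lambda_-$ equal, respectively,
$$S_1-\frac{e_1(\theta)}{p-\theta}\qquad\text{and}\qquad-S_{-1}-\frac{e_{-1}(\theta)}{\theta-p}.$$
As $p$ rises, the index set for $\lambda_+$ grows and that for $\lambda_-$ shrinks. It follows that:

- $\ell\le\lambda_+\le L$, and $\lambda_+(p)+Mp/2$ is nondecreasing;
- $0\le\lambda_-\le L$, and $\lambda_-(p)-Mp/2$ is nonincreasing.

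### B.2. Step Two: Simple Corrections

For $y\in[0,L+M/2]$, set
$$J_y^+=\{p:\ Mp/2\le y<\lambda_+(p)-\ell+Mp/2\},$$
$$J_y^-=\{p:\ M(1-p)/2\le y<\lambda_-(p)+M(1-p)/2\}.$$
These sets are intervals. For $y\ge M/2$, each is described by one threshold. A given $p$ belongs to $J_y^+$ for a set of $y$ of length $\lambda_+(p)-\ell$, and to $J_y^-$ for a set of length $\lambda_-(p)$.

Given $h\in\mathcal H_n$, let $h_y$ reverse its purchases in $J_y^+$ and its refusals in $J_y^-$. Then $h_y\in\mathcal H_{n+4}$, and $h_y\in\mathcal H_{n+2}$ when $y\ge M/2$. Taking expectations in (6) gives
$$U(\sigma,h)\le V^R-\ell W(\sigma,h)+\int_0^{L+M/2}\big[W(\sigma,h_y)-W(\sigma,h)\big]\,dy.\tag{8}$$

### B.3. Step Three: Counting Intervals

Let $k=\lfloor n/2\rfloor$. We claim that for every integer $j\ge1$,
$$R_{n+2j}\le(1+j/k)R_n.\tag{9}$$

Take a rule in $\mathcal H_{n+2j}$, and discard its maximal purchase intervals of negative surplus. We may assume that the resulting rule is not constant. Group the remaining intervals into *items* as follows.

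- Each interval containing neither $0$ nor $1$ is an item.
- If two intervals contain an endpoint, together they form one item.
- If exactly one contains an endpoint, it is an item when $n$ is even, and is set aside when $n$ is odd.

There are at most $k+j$ items. Keep the best $k$ (or all, if there are fewer), along with any interval set aside. The resulting rule lies in $\mathcal H_n$ and retains at least a fraction $k/(k+j)$ of the surplus. This proves (9).

### B.4. Putting It Together

By (9),
$$\int_0^{L+M/2}\big[W(\sigma,h_y)-R_n\big]\,dy\le\frac M2\cdot\frac{2R_n}k+L\cdot\frac{R_n}k.$$
So (8) becomes
$$U(\sigma,h)\le V^R+\Big(\ell+L+\frac M2\Big)\big(R_n-W(\sigma,h)\big)-\Big(\ell-\frac{L+M}k\Big)R_n.$$
Since $R_n\ge0$, this proves (1). If a best fit yields $U\ge V^R$, then $R_n=0$, and (9) gives $\sup_jR_j=0$.

In any dimension, $\sup_jR_j$ is the payoff from a rational reply. Indeed, every Borel rule agrees, outside a set of arbitrarily small probability, with a rule that is constant on the cells of a finite grid. The best fit is therefore rational. ∎

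## C. Proof of Theorem 2

### C.1. Proof of Lemma 1

Take $w$ from the third case of Lemma 3, and extend $v$ linearly to mixed actions. By (4), the value of $\Phi$ on a bundle at $p$ is the minimum, over $\kappa\in\Delta(A)^A$ and $\rho\in\Delta(A)$, of
$$\sum_a\Big[u(x_a,p,a)+\Lambda v(x_a,p,a)-(\Lambda-c)\,v(x_a,p,\kappa_a)-c\,v(x_a,p,\rho)\Big].$$
Subtract $w\cdot\sum_ax_a$ and apply the minimax theorem on the simplex of bundles of unit mass. For every $p$, we obtain $(\kappa,\rho)$ such that for all $\theta$ and $a$,
$$u(\theta,p,a)\le w_\theta+(\Lambda-c)\,v(\theta,p,\kappa_a)+c\,v(\theta,p,\rho)-\Lambda v(\theta,p,a).\tag{10}$$

The triples $(p,\kappa,\rho)$ satisfying (10) form a semialgebraic set. A semialgebraic correspondence with nonempty values has a semialgebraic selection (van den Dries, 1998, Chapter 6). Fix such a selection $\kappa(p),\rho(p)$.

Order $A$. For $s\in(0,1]$, let $\kappa^s(p,a)$ and $\rho^s(p)$ be the $s$-quantiles of $\kappa_a(p)$ and $\rho(p)$. These are semialgebraic in $(s,p)$ and take finitely many values. They are therefore determined by finitely many polynomial conditions $f_i(s,p)\ge0$. Let $K$ be the number of conditions and $D\ge1$ a bound on their degrees. If $d=1$, then for fixed $s$ each condition is determined by at most $2D$ thresholds, so we may enlarge $K$ and take $D=1$.

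For each $s$, the rule $\rho^s$ lies in $\mathcal H_K$, and the rule $p\mapsto\kappa^s(p,h(p))$ lies in $\mathcal H_{n+K}$. Averaging over uniform $s$ recovers the mixed actions. So the expectation of (10) at $a=h(p)$ gives
$$U(\sigma,h)\le V^R+(\Lambda-c)R_{n+K}+cR_K-\Lambda W(\sigma,h),$$
which is (3). ∎

### C.2. Proof of Lemma 2

A hyperplane *crosses* a set if it meets the set without containing it.

**Partition Theorem** (Matoušek, 1992). *For each $e\ge2$ there is $C_e$ with the following property. Given $j$ points in $\mathbb R^e$ and an integer $2\le s<j$, the points can be partitioned into classes of size between $s$ and $2s$, each contained in a relatively open simplex, so that every hyperplane crosses at most $C_e(j/s)^{1-1/e}$ of the simplices.*

The simplices may be lower-dimensional or unbounded. After intersecting them with a large open cube, we may treat them as relatively open polytopes with at most $b$ vertices, where $b$ depends only on $e$.

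**Step 1: Clustering the queries.** Identify the polynomials of degree at most $D$ with $\mathbb R^e$. Put $\gamma=\min\{\delta,1\}/8$. Fix an integer $r\ge2$ with $C_e(2r)^{1-1/e}\le\gamma r/2$, and let $B=K+4br$. Consider any $j$ so large that
$$s:=\lfloor j/r\rfloor\ge B+2b+K.$$

Let $h\in\mathcal H_j$ and $g\in\mathcal H_K$. Adding unused queries if necessary, suppose $h$ is described by $j$ distinct polynomials. Apply the Partition Theorem to them. The number $I$ of classes satisfies $r/2\le I\le j/s\le2r$. Hence every hyperplane crosses at most $Q=\lfloor\gamma I\rfloor$ of the polytopes.

The vertices of the $i$th polytope are themselves polynomials. Let $Z_i$ be the set of prices at which some vertex is positive and some vertex is negative. If $p\in Z_i$, the hyperplane $\{f:f(p)=0\}$ crosses that polytope. Each price therefore lies in at most $Q$ of the sets $Z_i$.

**Step 2: Comparing smaller and larger rules.** The signs of the vertices of one polytope are determined by $2b$ queries, and they determine membership in $Z_i$. Outside $Z_i$, they also determine the sign of every polynomial in class $i$, because each is a strictly positive combination of the vertices.

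Let $h_i$ equal $g$ on $Z_i$ and $h$ elsewhere. Then
$$h_i\in\mathcal H_{j-s+2b+K}\subset\mathcal H_{j-B}.$$
For $1\le k\le Q$, let $g_k$ equal $h$ at prices lying in at least $k$ of the $Z_i$, and $g$ elsewhere. Then
$$g_k\in\mathcal H_{j+K+2bI}\subset\mathcal H_{j+B}.$$

Suppressing $\sigma$, we have
$$\sum_{i=1}^I\big[W(h)-W(h_i)\big]=\sum_{k=1}^Q\big[W(g_k)-W(g)\big].$$
Indeed, both sides are the expectation of $v(\theta,p,h(p))-v(\theta,p,g(p))$ multiplied by the number of sets $Z_i$ containing $p$. It follows that $W(h)-R_{j-B}\le\gamma\,(R_{j+B}-W(g))$. Optimizing over $h$ and $g$ gives
$$R_j-R_{j-B}\le\gamma\,(R_{j+B}-R_K).\tag{11}$$
This holds for all $j\ge N:=r(B+2b+K)$.

**Step 3: Closing the recursion.** Fix $n\ge N$, and set $\alpha_i=R_{n+iB}-R_K$ for $i\ge0$. The sequence is nonnegative and bounded, so $S=\sup_i2^{-i}\alpha_i$ is finite. By (11), $\alpha_i-\alpha_{i-1}\le\gamma\alpha_{i+1}$ for $i\ge1$. Summing gives $\alpha_i\le\alpha_0+\gamma2^{i+2}S$. Hence $S\le\alpha_0+4\gamma S$, so $S\le2\alpha_0$. Since $B\ge K$,
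$$R_{n+K}-R_n\le\alpha_1-\alpha_0\le\gamma\alpha_2\le4\gamma S\le\delta\alpha_0.\qquad∎$$

### C.3. Putting It Together

Take $D$ and $K$ from Lemma 1, and apply Lemma 2 with $\delta=c/(2\Lambda)$. For $n\ge N$,
$$U(\sigma,h)\le V^R+\Lambda\big(R_n-W(\sigma,h)\big)-\frac c2\,(R_n-R_K).$$
This proves (1). If a best fit yields $U\ge V^R$, then $R_n=R_K$. Applying Lemma 2 successively at $n,n+K,n+2K,\ldots$ gives $\sup_jR_j=R_n$. As in Appendix B.4, the best fit is rational. ∎

## D. Proof of Theorem 3

Suppose talk is costly in both markets. Then (2) holds in both with common constants $\Lambda$ and $c$. Construct (10) on each price interval, and extend the selections by constants between the intervals. The rest of Appendix C applies unchanged, so the race ends.

Now suppose talk is not costly in the first market.

**Step 1: For every $c>0$, some obedient plan has $U+cT>V^R$.** Suppose this fails for some $c$. The second case of Lemma 3 gives $w$ such that $w\cdot\pi\le V^R$ and $U+cT\le w\cdot(x_1+x_{-1})$ on obedient bundles. This $w$ also satisfies (5).

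With two actions, a bundle has $T>0$ only if its two margins have the same strict sign. In that case $T$ is the smaller of their absolute values. So every bundle is either obedient or has $T\le\operatorname{Reg}$. In both cases,
$$U\le w\cdot(x_1+x_{-1})+(\Lambda_0+c)\operatorname{Reg}-cT.$$
Summing over bundles shows that talk is costly, a contradiction.

**Step 2: Decoys.** Fix a large $n$, and apply Step 1 with $c=1/(mn)$. By rescaling bundles, we may assume that the plan uses at most $m$ prices. Since $U\le V^R$, we have $T>0$. Put $t=T/m$ and $\varepsilon=t/(2n)$. Then $U>V^R-2\varepsilon$, and at some price $p^*$ both messages have margin at least $t$.

The number $t$ is bounded independently of $n$, so Lemma 4 applies with $J=2m$ when $n$ is large. It yields at most $3m$ messages, all of margin at least $\varepsilon$. The two at $p^*$ have margin at least $n\varepsilon$.

Move the other messages slightly, to distinct prices different from $p^*$. For an integer $1\le k\le n$ chosen below, split each message at $p^*$ into $k$ equal pieces. Place the $2k$ pieces at distinct prices near $p^*$, with no other price among them. Let their recommendations alternate, starting with $1$.

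If all the moves are small enough, we obtain a strategy whose intended actions have margins above $\varepsilon/2$. When those actions are taken, it earns at least $V^R-C_2\varepsilon$, where $C_2=3+2mC_1$.

**Step 3: The second market.** This market has one state and a price interval of length four. Let $z\in[-2,2]$ be the price measured from the center. Action $1$ pays $z^2-1$ to the Receiver and $\beta\max\{1-z^2,0\}$ to the Sender, where $\beta=4(C_2+1)$. Action $-1$ pays both zero.

Assumption 1 holds, the benchmark is zero, $U\le\beta\operatorname{Reg}$, and $T=0$. So talk is costly here, and the market does not depend on $n$.

The Sender chooses $z=0$ with probability $\varepsilon/4$ and divides the remainder equally between $z=\pm2$. She intends action $1$ at all three prices.

**Step 4: The best fit.** Count the changes in the intended action along the whole line. At $k=1$ there are at most $3m+2$, and each increment of $k$ adds two. For large $n$, we can therefore choose $k\le n$ so that the count is $n-1$ or $n$.

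The rational reply differs from the intended rule only at $z=0$, and it needs two more thresholds. Every rule in $\mathcal H_n$ must therefore err. Conditional on the market, the error at $z=0$ costs $\varepsilon/4$, while every other error costs more than $\varepsilon/2$. Every best fit thus takes the intended actions. The Sender exceeds the benchmark by at least
$$\tfrac12\big(\beta\varepsilon/4-C_2\varepsilon\big)=\varepsilon/2>0.\qquad∎$$

## E. Remaining Proofs

*Proof of Corollary 1.* Queries form a class of finite VC dimension. Hence $\mathcal H_n$ has polynomially many restrictions to a sample of size $t$. Symmetrization and Massart's finite-class bound then give an expected fitting error $R_n-W(\sigma,h)$ of $O(\sqrt{\log t/t})$, uniformly in $\sigma$ (Shalev-Shwartz and Ben-David, 2014, Chapters 6 and 26). The first claim follows from (1).

If $n\ge m-1$, parallel hyperplanes realize every labeling of $m$ prices. By the strong law of large numbers, $\tau_n$ almost surely eventually replies rationally to each strategy in $(\ast)$. No algorithm does better for the Receiver, and no deviation earns the Sender more than $V^R$. This gives the $\eta$-equilibria. For $\eta=0$, rescale the messages of the assumed optimal strategy so that at most $m$ remain, and argue in the same way. ∎

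*Proof of Proposition 1.* Use Lemma 1 with $c=0$. A rule in $\mathcal H_{n+K}$ is constant on $n+K+1$ intervals, some possibly empty. Absorb the $K$ least likely intervals into their neighbors. This gives a rule in $\mathcal H_n$ and changes the action with probability at most $K/(n+K+1)$. Thus $R_{n+K}-R_n=O(1/n)$, uniformly in $\sigma$. ∎

*Proof of Proposition 3.* Let $G$ be the value function in the first case of Lemma 3. Since $m$ messages suffice, $G$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function is real analytic outside a set of lower dimension (Bochnak, Coste and Roy, 1998). By homogeneity, $G$ is analytic near almost every prior. Fix such a prior $\pi$ and its vector $w$, and define
$$s(p,a)=\min_{q\in\Delta(\Theta)}\big[w\cdot q+(\Lambda_0+1)\operatorname{regret}(q,p,a)-u(q,p,a)\big].$$
This function is continuous. By (5) it is nonnegative, and it vanishes only if some obedient $(q,p,a)$ has $u(q,p,a)=w\cdot q$.

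Suppose $s$ vanishes for two actions at one price, with beliefs $q$ and $q'$. Let $y=q+q'$. Adding these two messages with weight $t\ge0$ to an optimal plan shows that $G(\pi+ty)=w\cdot(\pi+ty)$. By analyticity, this identity also holds for small negative $t$. So, for small $t>0$, an optimal list for $\pi-ty$ together with the two messages at weight $t$ is optimal for $\pi$. This contradicts the hypothesis.

By compactness, the second smallest value of $s(p,\cdot)$ is therefore at least some $\beta>0$ for all $p$. Let $g(p)$ minimize $s(p,\cdot)$. For any plan, let $z$ be the total mass of its messages with $a\ne g(p)$. With $\omega=\max v-\min v$, the definition of $s$ and identity (4) give
$$U\le V^R+(\Lambda_0+1)\operatorname{Reg}-\beta z,\qquad T\le\operatorname{Reg}+\omega z.$$
These imply (2) with $c=\beta/\omega$ and $\Lambda=\Lambda_0+1+c$. ∎

## References

Bochnak, J., M. Coste, and M.-F. Roy (1998): *Real Algebraic Geometry*. Springer.

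Boleslavsky, R., and M. Shadmehr (2023): "Signaling with Commitment," arXiv:2305.00777.

Cho, I.-K., and J. Libgober (2021): "Algorithm Games and Rational Play with Strategic Inference," working paper. Earlier version: "Machine Learning for Strategic Inference," arXiv:2101.09613.

Deng, Y., J. Schneider, and B. Sivan (2019): "Strategizing against No-regret Learners," *Advances in Neural Information Processing Systems*, 32.

Kamenica, E., and M. Gentzkow (2011): "Bayesian Persuasion," *American Economic Review*, 101(6), 2590–2615.

Kolotilin, A. (2018): "Optimal Information Disclosure: A Linear Programming Approach," *Theoretical Economics*, 13(2), 607–635.

Lin, T., and Y. Chen (2024): "Generalized Principal-Agent Problem with a Learning Agent," arXiv:2402.09721.

Matoušek, J. (1992): "Efficient Partition Trees," *Discrete & Computational Geometry*, 8, 315–334.

Rubinstein, A. (1993): "On Price Recognition and Computational Complexity in a Monopolistic Model," *Journal of Political Economy*, 101(3), 473–484.

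Shalev-Shwartz, S., and S. Ben-David (2014): *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*. Cambridge University Press.
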